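# Sufficient Richness for Nonlinear Closed Loops, with Application to Adaptive Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive control barrier functions have vanishing conservativeness under persistency of excitation, but that is a hypothesis on the closed-loop trajectory. This article replaces it with conditions on the plant and on a probing signal. We consider smooth control-affine plants whose regressor, stacked with its Lie derivatives up to order $N$, has full rank on a compact set containing the trajectory. We prove that $\lceil N/2\rceil$ sinusoids per input give persistency of excitation under every controller whose output obeys given bounds on magnitude and variation. The amplitude can be arbitrarily small, and almost every choice of frequencies works once they are scaled up enough. This count is minimal, and it equals the classical count for linear systems. The result follows from a necessary and sufficient richness condition. We also show that one Weierstrass-type signal works for all $N$ without frequency scaling. For noise-free plants without input limits, we obtain a closed-form safe control that converges to the known-parameter control along such trajectories.

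## I. Introduction

Control barrier functions (CBFs) enforce a state constraint by modifying a desired control as little as possible [2]. Adaptive CBFs accommodate unknown parameters through a margin that reflects the uncertainty [3], [4]. Gutierrez and Hoagg [1] compute a nonincreasing margin from a sampled-data least-squares estimator. Under persistency of excitation (PE), their margin vanishes and their estimate converges.

However, PE is a property of the closed-loop trajectory, which depends on the unknown parameter, the estimator, and the safety filter. The filter can even remove a probing signal that is included in the desired control. The methods of [5], [6] reduce conservativeness without PE, but they then do not guarantee parameter convergence. In [7], known-parameter performance is recovered on the assumption that a safe informative experiment can be repeated.

For linear systems, the remedy is classical: an input with $N$ spectral lines excites a stable controllable system of dimension $N$ [8], [9]. Nonlinear results are more specialized. They address particular tracking designs [10], autonomous systems [11], or discrete-time systems driven by random noise [12], [13]. Universal inputs [14], [15] distinguish analytic systems in open loop, but they provide neither a spectral count nor a guarantee under feedback. To our knowledge, the spectral-line theorem has had no counterpart for general nonlinear closed loops.

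This article presents such a counterpart for trajectories in a compact set. The controller is arbitrary, apart from bounds on the magnitude and variation of its output. There are 3 main results.

First, a fast almost periodic probing signal excites every plant that satisfies a rank condition of order $N$ if and only if its iterated integrals up to length $N$ are linearly independent (Theorems 2 and 3).

Second, $q$ sinusoids per input have this property for $N=2q$ at almost all frequencies, and never for $N=2q+1$ (Theorem 1). Thus, the number of sinusoids is the same as in the linear theory, although the number of iterated integrals is exponential in $N$.

Third, a single rough signal works for all orders, amplitudes, and time scales (Theorem 4).

Theorem 5 applies the first two results to remove the excitation hypothesis from the approach of [1].

The proofs use the Chen–Fliess expansion [16] and high-frequency averaging in the spirit of [17]. The rank condition is of the type used for nonlinear observability [18]. Our notion of roughness, and the induction based on it, are adapted from the observable noise of Kuksin, Nersesyan, and Shirikyan [19]; see also [20].

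## II. Notation

The 2 norm is $\|\cdot\|$, and $A\succeq B$ means that $A-B$ is positive semidefinite. The Lie derivative along $X$ is $L_X$, and it acts on matrices entrywise.

A *word* is a finite string of letters from $\{0,1,\ldots,m\}$. The empty word is $\emptyset$. The length of $w$ is $|w|$, and the number of its nonzero letters is $\#w$. For a bounded measurable signal $a$ with values in $\mathbb R^m$, let $a_0\triangleq1$ and define the *iterated integrals*
$$
I_\emptyset[a]\triangleq 1,\qquad I_{wi}[a](t)\triangleq\int_0^t I_w[a](s)\,a_i(s)\,\mathrm ds .
$$

Let $r:\mathbb R\to\mathbb R^m$ be bounded and measurable. A number $\tau$ is an *$\epsilon$-period* of $r$ if $\|r(t+\tau)-r(t)\|\le\epsilon$ for all $t$. We call $r$ *almost periodic* if, for each $\epsilon>0$, there is $\ell>0$ such that every interval of length $\ell$ contains an $\epsilon$-period. Periodic signals and finite sums of sinusoids are almost periodic.

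## III. Problem Formulation

Consider
$$
\dot x=f(x)+\phi(x)\theta_*+g(x)u, \tag{1}
$$
where $x\in\mathbb R^n$ is measured, $u\in\mathbb R^m$, the functions $f,\phi,g$ are smooth, and $\theta_*$ is an unknown element of a known bounded set $\Theta\subset\mathbb R^p$.

Fix $T>0$, and call $[t,t+T]$ a *window*. Divide it into $M$ equal subintervals, and let $\Phi_i$ be the integral of $\phi(x(\cdot))$ over the $i$th one. Define
$$
G(t)\triangleq\int_t^{t+T}\phi(x(s))^{\rm T}\phi(x(s))\,\mathrm ds,\qquad
\Omega(t,M)\triangleq\frac MT\sum_{i=1}^M\Phi_i^{\rm T}\Phi_i .
$$
The Cauchy–Schwarz inequality gives $G(t)\succeq\Omega(t,M)$. The regressor is *PE* if $\inf_{t\ge0}\lambda_{\min}(G(t))>0$ for some $T$.

We consider controls of the form
$$
u(t)=v(t)+\rho\, r(t/h), \tag{2}
$$
where $r$ is a probing signal with $\|r(t)\|\le1$, $\rho\in(0,1]$ is its amplitude, $h>0$ is its time scale, and $v$ is the output of the controller.

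We call $v$ *$\Lambda$-admissible* on a window if its magnitude and its total variation there are at most $\Lambda$. On compact sets, this allows Lipschitz feedback, safety filters, zero-order holds, and periodic parameter updates. The controller is allowed to know $r$.

Let $X_0\triangleq f+\phi\theta_*$, and let $X_1,\ldots,X_m$ be the columns of $g$. For $w=i_1\cdots i_j$, define $L_w\triangleq L_{X_{i_1}}\cdots L_{X_{i_j}}$. Let $\Psi_N(x)$ be the matrix obtained by stacking $L_w\phi(x)$ over all $|w|\le N$.

**Definition 1.** Let $N\ge1$, and let $\mathcal X\subset\mathbb R^n$ be compact. The plant (1) *has order $N$ on $\mathcal X$* if, for each $j$, there is $b_j$ such that
$$
\|\Psi_j(x)\eta\|\le b_j\|\Psi_N(x)\eta\|\quad\text{for all }x\in\mathcal X,\ \eta\in\mathbb R^p .
$$
It is *identifiable of order $N$ on $\mathcal X$* if $\Psi_N(x)$ has rank $p$ for all $x\in\mathcal X$.

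By compactness, the second property implies the first. It can be checked in advance by testing the rank over $\mathcal X\times\Theta$.

Define $W\triangleq\Psi_N^{\rm T}\Psi_N$. The first result shows that $W$ limits the excitation available from any bounded input.

**Proposition 1.** Assume that (1) has order $N$ on $\mathcal X$, and let $\bar u>0$. There is $\kappa_0\ge1$ with the following property. If $\|u\|\le\bar u$ and $x\in\mathcal X$ on $[t,t+T]$, then for every $\eta$ the function $z(s)\triangleq\Psi_N(x(s))\eta$ satisfies, on that window,
$$
\|\dot z\|\le\kappa_0\|z\|\ \text{a.e.},\qquad \kappa_0^{-1}\|z(t)\|\le\|z(s)\|\le\kappa_0\|z(t)\|. \tag{3}
$$
Consequently, $G(t)\preceq\kappa_0^2T\,W(x(t))$.

*Proof.* The blocks $z_w\triangleq L_w\phi(x)\eta$ satisfy
$$
\dot z_w=z_{0w}+\sum_{i=1}^m u_iz_{iw}. \tag{4}
$$
Definition 1 with $j=N+1$ gives the first bound in (3). Gronwall's inequality gives the second after $\kappa_0$ is enlarged. The last claim holds because $\phi\eta$ is a block of $z$. ∎

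The next result shows that Definition 1 places no restriction on analytic plants.

**Proposition 2.** Assume that $f,\phi,g$ are real analytic on $\mathbb R^n$, and let $\mathcal X$ be compact. Then:

(a) The plant has some order $N$ on $\mathcal X$.

(b) Assume also that the Lie algebra generated by $X_0,\ldots,X_m$ has rank $n$ on $\mathcal X$, and that $\phi\eta\equiv0$ only for $\eta=0$. Then the plant is identifiable of order $N$ on $\mathcal X$.

*Proof.* To prove (a), fix $x\in\mathcal X$. The ring of analytic germs at $x$ is Noetherian. Thus, the module generated by the rows of all $\Psi_j$ is generated by the rows of some $\Psi_{N_x}$, where $N_x\ge1$. On an open ball about $x$, each row of $\Psi_{N_x+1}$ is therefore a combination of rows of $\Psi_{N_x}$ with analytic coefficients. The product rule extends this to every $\Psi_j$ on the same ball. Cover $\mathcal X$ by finitely many of the closed balls of half the radius, and let $N$ be the largest of the corresponding $N_x$.

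To prove (b), suppose that $\Psi_N(x)\eta=0$ at some $x\in\mathcal X$. Then $\Psi_j(x)\eta=0$ for all $j$. Apply (a) and Proposition 1 to a closed ball about $x$. It follows that $\phi\eta$ vanishes at every point reachable from $x$ within that ball by piecewise constant inputs. Under the Lie algebra rank condition, this reachable set has nonempty interior [21]. Analyticity gives $\phi\eta\equiv0$, so $\eta=0$. ∎

The objective is to find the signals $r$ that give a matching lower bound on $G$ and $\Omega$ for every admissible controller.

## IV. Sufficient Richness

The following property involves only the probing signal.

**Definition 2.** The signal $r$ is *sufficiently rich of order $N$* if the functions $I_w[r]$, $|w|\le N$, are linearly independent on $[0,\infty)$.

Multiplying $r$ by a nonzero constant does not affect this property. Now consider
$$
r_i(t)=\sum_{j=1}^qA_{ij}\sin(\omega_{ij}t+\vartheta_{ij}),\qquad i=1,\ldots,m. \tag{5}
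$$

**Theorem 1.** Fix $q\ge1$, any nonzero amplitudes $A_{ij}$, and any phases $\vartheta_{ij}$. Then:

(a) For almost every $(\omega_{ij})\in\mathbb R^{m\times q}$, the signal (5) is sufficiently rich of order $2q$.

(b) If some entry of a signal is a sum of at most $q$ sinusoids, then the signal is not sufficiently rich of order $2q+1$.

The key step is that one additional fast sinusoid per input raises the order by two.

**Lemma 1.** Let $N\ge0$, and let $a:[0,1]\to\mathbb R^m$ be continuously differentiable. Assume that $I_w[a]$, $|w|\le N$, are linearly independent on $[0,1]$. Let $A_i\ne0$, $\vartheta_i\in\mathbb R$, and
$$
a_i^\omega(t)\triangleq a_i(t)+A_i\sin(4^i\omega t+\vartheta_i),\qquad i=1,\ldots,m.
$$
Then, for all sufficiently large $\omega$, the functions $I_w[a^\omega]$, $|w|\le N+2$, are linearly independent on $[0,1]$.

*Proof.* Suppose not. Along a sequence $\omega\to\infty$, there are unit vectors $(c_w^\omega)_{|w|\le N+2}$ that converge to a unit vector $(c_w)$ and satisfy $\sum_wc^\omega_wI_w[a^\omega]\equiv0$. Set the coefficients of longer words to zero. For each word $\pi$, define
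$$
Q^\omega_\pi\triangleq\sum_wc^\omega_{w\pi}I_w[a^\omega],\qquad Q_\pi\triangleq\sum_wc_{w\pi}I_w[a].
$$
Then
$$
\dot Q^\omega_\pi=\sum_{k=0}^ma_k^\omega Q^\omega_{k\pi},\qquad \dot Q_\pi=\sum_{k=0}^ma_kQ_{k\pi},\qquad Q_\pi(0)=c_\pi. \tag{6}
$$
Induction on $|w|$, using the Riemann–Lebesgue lemma and equicontinuity, shows that $I_w[a^\omega]\to I_w[a]$ uniformly. Hence, $Q^\omega_\pi\to Q_\pi$ uniformly. In particular, $Q_\emptyset\equiv0$.

Let $\mathsf s_i(\tau)\triangleq\sin(4^i\tau+\vartheta_i)$ and $\mathsf c_i(\tau)\triangleq\cos(4^i\tau+\vartheta_i)$, and let $\langle\cdot\rangle$ be the mean over $[0,2\pi]$. We use two facts.

First, if continuous functions $R^\omega$ converge uniformly to $R$ and $E$ is a trigonometric polynomial, then $\int_0^1R^\omega E(\omega t)\,\mathrm dt\to\langle E\rangle\int_0^1R\,\mathrm dt$.

Second, $\sum_ik_i4^i\neq0$ for integers $k_i$ with $0<\sum_i|k_i|\le4$. Thus, the mean of a product of at most four of the $\mathsf s_i,\mathsf c_i$ can be computed as if the $m$ angles were independent and uniformly distributed.

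Since $Q_\emptyset^\omega\equiv0$, (6) gives
$$
\sum_{l=0}^ma_lQ^\omega_l+\sum_{l=1}^mA_l\,\mathsf s_l(\omega t)\,Q^\omega_l=0. \tag{7}
$$
Let $\zeta$ be any continuously differentiable function with $\zeta(0)=\zeta(1)=0$.

*Words of length one.* Multiply (7) by $\zeta\,\mathsf s_i(\omega t)$, integrate, and let $\omega\to\infty$. This gives $\int_0^1\zeta Q_i\,\mathrm dt=0$, so $Q_i\equiv0$ for $i\ge1$. Multiplying by $\zeta$ instead then gives $Q_0\equiv0$.

*Words of length two.* Let $E$ be a trigonometric polynomial with zero mean, and let $\Gamma$ be its zero-mean antiderivative. Integration by parts, (6), and the identity $\langle\Gamma\mathsf s_k\rangle=4^{-k}\langle E\mathsf c_k\rangle$ give
$$
\begin{aligned}
\int_0^1\zeta Q_l^\omega\,\omega E(\omega t)\,\mathrm dt&=-\int_0^1(\zeta Q_l^\omega)'\,\Gamma(\omega t)\,\mathrm dt\\
&\to-\sum_{k=1}^m4^{-k}A_k\langle E\mathsf c_k\rangle\int_0^1\zeta Q_{kl}\,\mathrm dt .
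\end{aligned} \tag{8}
$$
Suppose that every $E\mathsf s_l$ also has zero mean. Multiply (7) by $\zeta\,\omega E(\omega t)$ and integrate. Apply (8) to the first sum with $\zeta a_l$ in place of $\zeta$, and to the second sum with $E\mathsf s_l$ in place of $E$. Since $\zeta$ is arbitrary,
$$
\sum_{k=1}^m4^{-k}A_k\Big(\langle E\mathsf c_k\rangle\sum_{l=0}^ma_lQ_{kl}+\sum_{l=1}^mA_l\langle E\mathsf s_l\mathsf c_k\rangle Q_{kl}\Big)\equiv0. \tag{9}
$$

Take $E=\mathsf s_i\mathsf c_j$, where $i,j\ge1$. The means of $E$, $E\mathsf s_l$, and $E\mathsf c_k$ vanish, while $\langle E\mathsf s_l\mathsf c_k\rangle\ne0$ if and only if $(k,l)=(j,i)$. Thus, (9) gives $Q_{ji}\equiv0$.

Next, take $E=\mathsf c_j$. The means of $E$ and $E\mathsf s_l$ vanish, and $\langle E\mathsf c_k\rangle\neq0$ if and only if $k=j$. Now (9) gives $Q_{j0}\equiv0$.

Finally, for $l=0,\ldots,m$, we have $\dot Q_l\equiv0$, so (6) gives $Q_{0l}\equiv0$.

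Therefore, $Q_\pi\equiv0$ whenever $|\pi|=2$. Each such $Q_\pi$ is a combination of the $I_w[a]$ with $|w|\le N$, so all coefficients of words of length at least two vanish. For $|\pi|\le1$, we have $c_\pi=Q_\pi(0)=0$. This contradicts the fact that $(c_w)$ is a unit vector. ∎

*Proof of Theorem 1.* To prove (a), start from $a=0$ and $N=0$, and apply Lemma 1 $q$ times. This produces one choice of frequencies for which the matrix
$$
\Big[\int_0^1I_w[r]\,I_{w'}[r]\,\mathrm dt\Big]_{|w|,|w'|\le2q}
$$
is nonsingular. Its determinant is real analytic in $(\omega_{ij})$, so it vanishes only on a set of measure zero.

To prove (b), note that the entry $r_i$ satisfies a monic homogeneous linear differential equation of order $2q$ with constant coefficients. Integrate this equation $2q+1$ times. The result says that a nontrivial combination of $I_{i0^j}[r]$, $0\le j\le2q$, is a polynomial of degree at most $2q$. Since $I_{0^j}[r](t)=t^j/j!$, this is a linear dependence among words of length at most $2q+1$. ∎

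## V. Closed-Loop Excitation

This section shows that Definition 2 is exactly the condition needed in closed loop. We begin with sufficiency.

**Theorem 2.** Assume that (1) has order $N$ on $\mathcal X$, and that $r$ is almost periodic and sufficiently rich of order $N$. Let $\Lambda>0$. There are $\epsilon,\kappa>0$ such that the following holds whenever
$$
\rho\in(0,1],\qquad 0<h\le\epsilon\rho^N,\qquad T/M\le\epsilon h. \tag{10}
$$
If $u$ is given by (2), $v$ is $\Lambda$-admissible, and $x\in\mathcal X$ on $[t,t+T]$, then
$$
G(t)\succeq\Omega(t,M)\succeq\kappa(\rho h)^{2N}W(x(t)). \tag{11}
$$
If $r$ is sufficiently rich of order $2N$, then $h\le\epsilon\rho^N$ can be relaxed to $h\le\epsilon\rho$.

*Proof.* Let $K=N$ in the first case and $K=2N$ in the second. For $\epsilon\le1$, both cases give
$$
h\le\epsilon\rho\le1,\qquad h^{K+1}\le\epsilon(\rho h)^N. \tag{12}
$$
The constants below do not depend on $\epsilon,\rho,h,M,t,v$, or the solution. Fix $\eta$, and let $z$ be as in Proposition 1 with $\bar u=\Lambda+1$. We may assume that $z(t)\neq0$.

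*Step 1: Richness survives small perturbations.* The spaces of linear relations on $[0,\tau]$ among the $I_w[r]$, $|w|\le K$, are finite dimensional and decrease with $\tau$. Their intersection is trivial, so these functions are independent on some $[0,\tau_0]$. Hence, the maximum of $|\sum_wc_wI_w[r]|$ on $[0,\tau_0]$ is at least a positive multiple of $\max_w|c_w|$.

For signals $a$ in a bounded set, $I_w[a]$ is uniformly Lipschitz both in time and in $a$, with respect to the supremum norm. Therefore, there are $\epsilon_0,\ell_0,\kappa_1>0$ with the following property. If $\|a-r\|\le2\epsilon_0$ on $[0,\tau_0]$, then for each $(c_w)$,
$$
\Big|\sum_{|w|\le K}c_wI_w[a]\Big|\ge\kappa_1\max_w|c_w| \tag{13}
$$
on some subinterval of $[0,\tau_0]$ of length $\ell_0$.

*Step 2: The controller is nearly constant on many cells.* Choose $\ell$ so that every interval of length $\ell$ contains an $\epsilon_0$-period of $r$. For small $\epsilon$, the window contains
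$$
J\ge\frac{T}{2h(\ell+\tau_0)}
$$
nonoverlapping cells $[h\tau,h(\tau+\tau_0)]$, where each $\tau$ is an $\epsilon_0$-period. On at least $J/2$ of them, the variation of $v$ is at most $2\Lambda/J$. By (12), this is at most $\epsilon_0\rho$ for small $\epsilon$. Call these cells *good*.

On a good cell that starts at $t'$,
$$
u(t'+hs)=v(t')+\rho\,a(s),\qquad\|a(s)-r(s)\|\le2\epsilon_0,\qquad s\in[0,\tau_0].
$$

*Step 3: Expansion on a good cell.* Define $\hat L_w$ like $L_w$, with $X_0$ replaced by $X_0+g\,v(t')$. Each $\hat L_w$ is a combination of the $L_{w'}$ of the same length, with constant coefficients bounded in terms of $\Lambda$. The converse also holds.

Applying the fundamental theorem of calculus $K+1$ times gives
$$
\phi(x(t'+hs))\eta=\sum_{|w|\le K}h^{|w|}\rho^{\#w}\,\hat L_w\phi(x(t'))\eta\;I_w[a](s)+R(s). \tag{14}
$$
The remainder is a sum of $(K+1)$-fold integrals over the cell. Each integrand is a bounded multiple of some $\hat L_w\phi(x(\cdot))\eta$ with $|w|=K+1$. Thus, Definition 1, (3), and (12) give
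$$
\|R(s)\|\le\kappa_2h^{K+1}\|z(t)\|\le\kappa_2\epsilon(\rho h)^N\|z(t)\|.
$$
By (3), some row of (14) has a coefficient with $|w|\le N$ whose magnitude is at least $\kappa_3(\rho h)^N\|z(t)\|$, where $\kappa_3>0$. Apply (13) to this row, and take $\epsilon\le\kappa_1\kappa_3/(2\kappa_2)$. Then the cell contains an interval of length $\ell_0h$ on which one entry of $\phi(x)\eta$ has magnitude at least
$$
\mu\triangleq\tfrac12\kappa_1\kappa_3(\rho h)^N\|z(t)\|.
$$
By continuity, that entry has constant sign on the interval.

*Step 4: Sampling.* Take $\epsilon\le\ell_0/4$. The sampling subintervals contained in this interval have total length at least $\ell_0h/2$. Each contributes at least $(T/M)\mu^2$ to $\eta^{\rm T}\Omega(t,M)\eta$. Summing over the good cells yields
$$
\eta^{\rm T}\Omega(t,M)\eta\ge\frac{J\ell_0h}{4}\,\mu^2\ge\frac{T\ell_0}{8(\ell+\tau_0)}\,\mu^2,
$$
which proves (11). ∎

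Some restriction on $h$ is unavoidable for a sum of sinusoids. If $\rho$ and $\rho/h$ are small, then $v(t)=-\rho r(t/h)$ is admissible and cancels the probing signal. The next result shows that the richness condition is also unavoidable.

**Theorem 3.** Let $v=0$. Then:

(a) Assume that $r$ is not sufficiently rich of order $N$. There are a polynomial plant, identifiable of order $N$ on every compact set, and an initial state such that $G(t)$ is singular for all $\rho,h,t,T$.

(b) Assume that some entry of $r$ is a sum of fewer than $\lceil N/2\rceil$ sinusoids. There is a stable linear plant, identifiable of order $N$ on every compact set, whose regressor is not PE for any $\rho$, $h$, or initial state.

*Proof.* To prove (a), take states $x_w$, $1\le|w|\le N$, and $y$. Set $x_\emptyset\triangleq1$ and $u_0\triangleq1$, and consider
$$
\dot x_{wi}=x_wu_i,\qquad\dot y=\sum_{|w|\le N}x_w\theta_{*,w}.
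$$
We have $L_\pi x_{w'}=x_w$ if $w'=w\pi$, and $L_\pi x_{w'}=0$ if $w'$ does not end in $\pi$. Thus, the matrix $[L_\pi x_{w'}]$ is triangular with unit diagonal when words are ordered by length. This gives identifiability of order $N$.

From the zero state, $x_w(t)=h^{|w|}\rho^{\#w}I_w[r](t/h)$. These functions are linearly dependent, so $G(t)$ is singular. On $[0,T]$, the solutions stay in a compact set that does not depend on $\rho$ or $h$, so the conclusion of Theorem 2 fails.

To prove (b), we use the classical linear obstruction [8]. Let $r_i$ be the given entry, and consider $\dot\xi=A\xi+Bu_i$ and $\dot y=-y+\xi^{\rm T}\theta_*$. Here $\xi\in\mathbb R^N$, $A$ is Hurwitz, and $(A,B)$ is controllable. Since $L_{i0^j}\xi=A^jB$, the plant is identifiable of order $N$. However, $\xi$ approaches a subspace whose dimension is at most twice the number of sinusoids, and this is less than $N$. ∎

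Theorem 2 requires a bound on $N$ and a small $h$. Signals with the following property require neither.

**Definition 3.** A bounded measurable periodic signal $r$ is *rough* if the following holds on every compact interval of positive length. If $b$ is Lipschitz and $b^{\rm T}r$ agrees almost everywhere with a function of bounded variation, then $b\equiv0$.

**Example 1.** Let $e_1,\ldots,e_m$ be the standard basis, with indices read modulo $m$. Then
$$
r(t)=\tfrac13\sum_{l=1}^\infty2^{-l/2}\sin(2^lt)\,e_l \tag{15}
$$
is rough. To see this, suppose that $b^{\rm T}r$ agrees almost everywhere with a function of bounded variation on an interval, and fix $i$. Integrating over that interval gives
$$
\int b_i\,b^{\rm T}r\,\sin(2^jt)\,\mathrm dt=O(2^{-j}).
$$
Let $j\equiv i\pmod m$. Since $b_ib$ is Lipschitz and $|2^l\pm2^j|\ge2^{j-1}$ for $l\ne j$, the terms of (15) with $l\ne j$ contribute $O(2^{-j})$ in total. The term $l=j$ contributes $\frac162^{-j/2}\int b_i^2\,\mathrm dt+O(2^{-j})$. Letting $j\to\infty$ gives $b_i\equiv0$. △

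**Theorem 4.** Let $r$ be periodic. Then:

(a) Assume that $r$ is rough and that (1) has order $N$ on $\mathcal X$. For any $\rho,h,\Lambda,T$, there are $\kappa>0$ and $M_0$ such that $\Omega(t,M)\succeq\kappa W(x(t))$ for all $M\ge M_0$, on every window where (2) holds, $v$ is $\Lambda$-admissible, and $x\in\mathcal X$.

(b) Let $m=1$. The conclusion of (a) holds for all such plants if and only if there is no interval on which $r$ agrees almost everywhere with a function of bounded variation.

*Proof.* To prove (a), take $h=1$, since roughness is invariant under time scaling. Suppose that the claim fails. Then there are windows starting at $t_j$, admissible $v^j$, solutions $x^j$, integers $M_j\to\infty$, and vectors $\eta_j$ such that
$$
\|\Psi_N(x^j(t_j))\eta_j\|=1,\qquad\eta_j^{\rm T}\Omega(t_j,M_j)\eta_j\to0.
$$
Shift each window to $[0,T]$. By (3), the functions $z_w^j\triangleq L_w\phi(x^j)\eta_j$, $|w|\le N$, are uniformly bounded and uniformly Lipschitz. The Arzelà–Ascoli and Helly theorems give a subsequence along which $z^j_w\to z_w$ uniformly and $v^j\to v$ in $L^1$, where $v$ has bounded variation. We may also assume that $t_j\to\tau$ modulo the period of $r$.

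Translation is continuous in $L^1$, so (4) holds in the limit for $|w|<N$, with $u=v+\rho r(\cdot+\tau)$.

The number $\eta_j^{\rm T}\Omega(t_j,M_j)\eta_j$ is the squared $L^2$ norm of the step function formed from the subinterval averages of $z^j_\emptyset$. These step functions converge uniformly to $z_\emptyset$, so $z_\emptyset\equiv0$.

Now suppose that $z_w\equiv0$ and $|w|<N$. Then (4) gives, almost everywhere,
$$
\rho\sum_{i=1}^mr_i(\cdot+\tau)\,z_{iw}=-z_{0w}-\sum_{i=1}^mv_iz_{iw}.
$$
The right-hand side has bounded variation. Applying Definition 3 to each row gives $z_{iw}\equiv0$ for $i\ge1$, and then $z_{0w}\equiv0$. By induction, all $z_w$ vanish, which contradicts the normalization.

To prove (b), note that the stated condition implies roughness for $m=1$. Indeed, we can divide $br$ by $b$ on a subinterval where $b$ is bounded away from zero.

Conversely, suppose that $r$ agrees almost everywhere with a function of bounded variation on an interval. Use that interval as the window. For large $\Lambda$, an admissible $v$ gives $u=0$ almost everywhere on it. The plant $\dot x_1=u$, $\dot x_2=x_1\theta_*$ is identifiable of order 1, but $G=0$ if $x_1=0$ at the start of the window. ∎

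By Propositions 1 and 2, the signal (15) is therefore as informative, up to a constant factor, as any input with a given bound. This holds for every analytic plant, as long as the trajectories stay in a given compact set. The next result reduces PE to a static condition.

**Corollary 1.** Assume that the hypotheses of Theorem 2 or Theorem 4(a) hold on every window. Then the regressor is PE if and only if $\Psi_N$ has rank $p$ on the closure of the trajectory. In particular, under (10), $\lceil N/2\rceil$ sinusoids per input with almost any frequencies give PE for every plant that is identifiable of order $N$ on $\mathcal X$. No smaller number does so for all such plants.

*Proof.* Proposition 1 and Theorem 2 or 4(a) show that PE is equivalent to $\inf_t\lambda_{\min}(W(x(t)))>0$. By continuity and compactness, this is equivalent to the rank condition. The remaining claims follow from Theorems 1(a) and 3(b). ∎

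## VI. Parameter Estimation

We use the estimator of [1] on consecutive windows. For $k\ge0$, divide $[kT,(k+1)T]$ into $M_k$ equal subintervals. On the $i$th one, let $\Phi_{k,i}$ be the integral of $\phi(x)$, and let $y_{k,i}$ be the increment of $x$ minus the integral of $f(x)+g(x)u$.

Let $\sigma>0$, $\theta_0\in\mathbb R^p$, and $\nu_0\ge\sup_{\theta\in\Theta}\|\theta_0-\theta\|$. Define $\Omega_k\triangleq\Omega(kT,M_k)$ and
$$
\theta_{k+1}\triangleq(\sigma I+\Omega_k)^{-1}\Big(\sigma\theta_k+\frac{M_k}{T}\sum_{i=1}^{M_k}\Phi_{k,i}^{\rm T}y_{k,i}\Big),\qquad
\nu_{k+1}\triangleq\frac{\sigma\nu_k}{\sigma+\lambda_{\min}(\Omega_k)}. \tag{16}
$$

**Proposition 3** (after [1]). For all $k$, $\|\theta_k-\theta_*\|\le\nu_k$, and both sides are nonincreasing in $k$.

*Proof.* By (1), $y_{k,i}=\Phi_{k,i}\theta_*$. Thus, $\theta_{k+1}-\theta_*=\sigma(\sigma I+\Omega_k)^{-1}(\theta_k-\theta_*)$, and the claims follow by induction. ∎

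Full rank of each $\Omega_k$, which is the hypothesis stated in [1], does not by itself make $\nu_k$ vanish. For example, if $p=1$ and $\Omega_k=2^{-k}$, then the product of the factors in (16) has a positive limit. The quantitative bound (11) closes this gap.

## VII. Safe and Optimal Control

Let $\psi_0$ be smooth, and let $\{x:\psi_0(x)\ge0\}$ be the safe set. Let $d\ge1$, and let $\alpha_0,\ldots,\alpha_{d-1}$ be smooth extended class-$\mathcal K$ functions. Following [1], define
$$
\psi_i\triangleq L_f\psi_{i-1}+\alpha_{i-1}(\psi_{i-1}),\qquad i=1,\ldots,d-1,
$$
and $\bar C\triangleq\{x:\psi_i(x)\ge0\text{ for all }i\le d-1\}$.

**Assumption 1.** For $0\le i\le d-2$, $L_gL_f^i\psi_0\equiv0$ and $L_\phi L_f^i\psi_0\equiv0$.

**Assumption 2.** $L_g\psi_{d-1}(x)\ne0$ wherever $\psi_{d-1}(x)=0$.

Let the desired control $u_{\rm d}(t,x,\hat\theta)$ be bounded and Lipschitz on $[0,\infty)\times D$ for each compact $D\subset\mathbb R^n\times\mathbb R^p$. We add a probing margin $\hat\rho$ to the constraint of [1]:
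$$
\begin{aligned}
\psi(x,\hat\theta,\hat\nu,\hat\rho,\hat v,\hat\delta)\triangleq{}&L_f\psi_{d-1}+L_g\psi_{d-1}\hat v+L_\phi\psi_{d-1}\hat\theta+\alpha_{d-1}(\psi_{d-1})+\hat\delta\psi_{d-1}\\
&-\|L_\phi\psi_{d-1}\|\hat\nu-\|L_g\psi_{d-1}\|\hat\rho .
\end{aligned}
$$
The ideal constraint function is $\psi_*(x,\hat v,\hat\delta)\triangleq\psi(x,\theta_*,0,0,\hat v,\hat\delta)$.

Let $\beta>0$. Minimizing $\|\hat v-u_{\rm d}\|^2+\beta\hat\delta^2$ subject to $\psi\ge0$ is a projection onto a half-space. Its solution, as a function of $(t,x,\hat\theta,\hat\nu,\hat\rho)$, is
$$
v_*\triangleq u_{\rm d}+\lambda\,(L_g\psi_{d-1})^{\rm T},\qquad
\delta_*\triangleq\frac{\lambda\psi_{d-1}}{\beta},\qquad
\lambda\triangleq\frac{\max\{0,-\psi(x,\hat\theta,\hat\nu,\hat\rho,u_{\rm d},0)\}}{\|L_g\psi_{d-1}\|^2+\psi_{d-1}^2/\beta}.
$$
By Assumption 2, the denominator is positive. Thus, $v_*$ and $\delta_*$ are bounded and Lipschitz when $t\ge0$ and the other arguments range over a compact set.

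For $t\in[kT,(k+1)T)$, the control is
$$
u(t)=v_*(t,x(t),\theta_k,\nu_k,\rho_k)+\rho_k\,r(t/h_k), \tag{17}
$$
where $\rho_k\in(0,1]$ and $h_k>0$. The probing signal is added after the filter, and the filter reserves a margin for it.

**Theorem 5.** Consider (1), (16), and (17), where Assumptions 1 and 2 hold and $x(0)\in\bar C$. Then:

(a) There is a unique maximal solution, and it remains in $\bar C$. It exists for all $t\ge0$ if it is bounded, and hence if $\bar C$ is compact.

(b) For all $x,\hat v,\hat\delta$, and each update $k$,
$$
0\le\psi_*(x,\hat v,\hat\delta)-\psi(x,\theta_k,\nu_k,\rho_k,\hat v,\hat\delta)\le2\|L_\phi\psi_{d-1}(x)\|\nu_k+\|L_g\psi_{d-1}(x)\|\rho_k .
$$

Assume further that the solution stays in a compact set $\mathcal X$ on which (1) is identifiable of order $N$, and that $r$ is almost periodic and sufficiently rich of order $N$. Then:

(c) There is $\epsilon>0$, independent of $\rho_k,h_k,M_k$, such that if these sequences are constant and satisfy (10), then the regressor is PE and $\nu_k\to0$ exponentially.

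(d) Let
$$
\rho_k=\rho_0(k+1)^{-1/(4N(N+2))},\qquad h_k=\rho_k^{N+1},\qquad M_k=\lceil T\rho_k^{-(N+2)}\rceil .
$$
Then $\nu_k=O(e^{-c\sqrt k})$ for some $c>0$, the gap in (b) tends to zero uniformly for $x$ in compact sets, and
$$
\lim_{t\to\infty}\big[u(t)-v_*(t,x(t),\theta_*,0,0)\big]=0 .
$$

*Proof.* Statement (b) follows from Proposition 3 and the Cauchy–Schwarz inequality.

To prove (a), note that on each window the closed-loop vector field is measurable in $t$, and is locally bounded and locally Lipschitz in $x$ uniformly in $t$. This gives existence, uniqueness, and continuation of bounded solutions. Proposition 3, the bound $\|r\|\le1$, and the constraint $\psi\ge0$ imply that
$$
\dot\psi_{d-1}\ge-\alpha_{d-1}(\psi_{d-1})-\delta_*\psi_{d-1}\quad\text{a.e.}
$$
On each compact time interval, the right-hand side is at least $-b|\psi_{d-1}|$ for some $b$. Gronwall's inequality gives $\psi_{d-1}\ge0$. By Assumption 1, $\dot\psi_{i-1}=\psi_i-\alpha_{i-1}(\psi_{i-1})$. The same argument therefore applies successively to $\psi_{d-2},\ldots,\psi_0$.

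To prove (c) and (d), note that $x$, $\theta_k$, $\nu_k$, and $\rho_k$ lie in compact sets that do not depend on the choice of sequences. Hence, $v_*$ and $\dot x$ are bounded independently of that choice. The filter output is then uniformly Lipschitz in time between updates, and its jumps are bounded. Thus, it is $\Lambda$-admissible on every window, with $\Lambda$ independent of the sequences.

By Theorem 2 and identifiability, there are $\epsilon,\kappa'>0$ such that
$$
\lambda_{\min}(\Omega_k)\ge\kappa'(\rho_kh_k)^{2N} \tag{18}
$$
whenever $(\rho_k,h_k,M_k)$ satisfies (10). Statement (c) follows from Corollary 1, (16), and (18).

In (d), condition (10) holds once $\rho_k\le\epsilon$. The right-hand side of (18) is then a positive multiple of $(k+1)^{-1/2}$, so (16) gives $\nu_k=O(e^{-c\sqrt k})$. The remaining claims follow from (b), Proposition 3, and the Lipschitz continuity of $v_*$. ∎

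Statement (c) uses fixed frequencies and a fixed sampling rate, and it leaves a margin proportional to $\rho$. Statement (d) removes that margin and needs no knowledge of $\epsilon$, but its frequencies and sampling rate grow without bound. The guaranteed level (18) can be small, and we do not claim that its exponent is optimal.

## VIII. Inverted Pendulum

Consider the pendulum of [1], with state $(\gamma,\dot\gamma)$. The input vector field is a constant multiple of $\partial/\partial\dot\gamma$. Up to a constant factor, the nonzero entry of $\phi\eta$ is $\chi_1(\gamma)+\chi_2(\dot\gamma)$, where
$$
\chi_1(\gamma)=\eta_1\gamma+\eta_2\gamma^3,\qquad\chi_2(y)=(\eta_3+\eta_5y^2)\tanh(y/2)+\eta_4y .
$$
We show that $\Psi_6$ has full rank at every state and for every $\theta_*$.

Suppose that $\Psi_6(\gamma,\dot\gamma)\eta=0$. The words $1,11,\ldots,11111$ show that
$$
(e^y+1)\big(\chi_2(y)-\chi_2(\dot\gamma)\big)=p_+(y)e^y+p_-(y)
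$$
has a zero of multiplicity at least 6 at $y=\dot\gamma$, where $p_\pm(y)\triangleq\eta_4y-\chi_2(\dot\gamma)\pm(\eta_3+\eta_5y^2)$.

Differentiating 3 times shows that $(\mathrm d/\mathrm dy+1)^3p_+$ has a triple zero. Since its degree is at most 2, we get $p_+=0$, and then $p_-=0$. Thus, $\eta_3=\eta_4=\eta_5=0$. The words $10$ and $101010$ now give $\chi_1'(\gamma)=\chi_1'''(\gamma)=0$, so $\eta=0$.

Hence, 3 sufficiently fast sinusoids, with almost any frequencies, excite all 5 parameters under every admissible controller that keeps the state in a given compact set.

## IX. Nonholonomic Mobile Robot

For the robot of [1], the sum of the first two columns of $\phi$ equals $k_{\rm m}/R_{\rm a}$ times the third. Therefore, no input makes that regressor PE. Delete the third column and absorb its parameter into the first two.

Suppose that $\Psi_2(x)\eta=0$ for the reduced regressor, where $\eta\in\mathbb R^3$. The last entry of $\phi\eta$ is a nonzero multiple of $\eta_2\omega_{\rm l}-\eta_1\omega_{\rm r}$, where $\omega_{\rm r}$ and $\omega_{\rm l}$ are the wheel speeds. The input vector fields are constant and span the wheel-speed plane, so the words $1$ and $2$ give $\eta_1=\eta_2=0$.

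The fourth entry is then a nonzero multiple of $\eta_3\sin\gamma$, where $\gamma$ is the heading. The words $\emptyset$ and $10$ give $\eta_3\sin\gamma=\eta_3\cos\gamma=0$, so $\eta=0$.

Thus, the reduced model is identifiable of order 2 at every state, and one sufficiently fast sinusoid per motor is enough, for almost any pair of frequencies. In both examples $\bar C$ is unbounded, so boundedness of the state remains a hypothesis of Theorem 5(c) and (d).
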